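# Triality Theory for Degenerate, Nonsmooth and Indefinite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triality theorem of Gao and Wu compares the local extrema of a nonconvex function with those of its canonical dual. It requires a smooth, strictly convex canonical function, a quadratic geometrical operator, a nondegenerate critical point and a gap function of one sign. We remove these restrictions. For any closed convex canonical function and any $C^2$ operator, the primal and dual critical groups agree up to explicit shifts of degree, provided the multipliers are bounded and the Hessian of the Lagrangian is invertible. The critical point need not be isolated, and its multiplier need not be unique. This gives necessary and sufficient dual conditions for local minimality and maximality in every signature. In particular, the double-min duality holds when the number of negative eigenvalues of that Hessian equals the dual dimension, and in no other case can both points be minimizers. Singular Hessians are covered by adding dual variables. Examples show that the assumptions are needed.

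## 1 Introduction

We study the local extrema of the problem
$$
(\mathcal P):\quad \operatorname{ext}\{\Pi(x)=V(\Lambda(x))+q(x)\mid x\in\mathbb R^n\},
$$
where $q:\mathbb R^n\to\mathbb R$ and $\Lambda:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $V:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Since $V$ may be a maximum or an indicator function, $(\mathcal P)$ includes finite minimax problems and nonlinear and semidefinite programs.

Put $L(x,\sigma)=q(x)+\langle\sigma,\Lambda(x)\rangle$. Fix a point $\bar x$ at which $c=\Pi(\bar x)$ is finite, and let
$$
M=\{\sigma\in\partial V(\Lambda(\bar x))\mid\nabla_xL(\bar x,\sigma)=0\},\qquad G(\sigma)=\nabla^2_{xx}L(\bar x,\sigma).
$$
The multiplier set $M$ is closed and convex, and $\bar x$ is called *critical* if $M\neq\emptyset$. Two assumptions will be used.

- **(H1)** $M$ is nonempty and bounded.
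- **(H2)** $G(\sigma)$ is invertible for every $\sigma\in M$.

At a critical point, (H1) is automatic if $V$ is finite near $\Lambda(\bar x)$. For nonlinear programs it is the Mangasarian–Fromovitz condition [7]. Assumption (H2) makes the canonical dual function $\Pi^d$ well defined near $M$. It allows $\nabla^2\Pi(\bar x)$ to be singular or not to exist. Under (H2), the number $\nu$ of negative eigenvalues of $G(\sigma)$ is constant on $M$.

Triality theory goes back to the gap function of Gao and Strang [5]. Gao and Wu [6] consider quadratic $q$ and $\Lambda$, a smooth strictly convex $V$, and critical points with $\det\nabla^2\Pi(\bar x)\ne0$. They prove a global min-max duality if $G\succeq0$. If $G\prec0$, they prove a double-max duality, and a double-min duality which holds in full for $n=m$ and on an affine subspace otherwise. They list indefinite $G$ as an open case.

Morales-Silva and Gao [12] treat sums of exponentials and quartics under the same nondegeneracy assumption. Zălinescu [18] proves the min-max statement for every closed convex $V$. He analyses the case $G\prec0$ when $\nabla^2V\succ0$, and shows by an example that the statements for that case fail for general $V$ when extrema are taken relative to the domains (see Remark 2).

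Related results exist outside this literature. Second-order conditions for a nonlinear program and its dual are compared in [4]. At nondegenerate points, Morse indices are related by Haynsworth's inertia formula [8]. Critical groups under the smooth saddle point reduction are studied in [10]. If $\Lambda$ is linear and $q$ is concave, then $\Pi^d$ is Toland's dual [17], for which Zhang [19] has obtained homotopy equivalences of sublevel sets and a correspondence of Morse critical points.

Our main result is that, under (H1) and (H2) alone, the lower and upper critical groups defined in Section 2 satisfy
$$
C_-^k(\Pi,\bar x)\cong C_-^{k+m-\nu}(\Pi^d,M),\qquad
C_+^k(\Pi,\bar x)\cong C_+^{k-n+\nu}(\Pi^d,M)
$$
for all $k$. The double-min and double-max dualities are special cases with $k=0$. Neither a comparison of Hessians nor the smooth reduction applies in this generality, because the maximum over $\sigma$ which defines $\Pi$ may be infinite, or may be attained at many points far from $M$.

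Section 2 introduces the dual function and the topological tools. The isomorphisms are proved in Section 3. Section 4 derives the triality theorem and treats singular $G$. Section 5 gives applications, Section 6 discusses the assumptions, and Section 7 concludes.

## 2 Canonical Duality and Critical Groups

Let $V^*$ be the Fenchel conjugate of $V$. The total complementary function
$$
\Xi(x,\sigma)=L(x,\sigma)-V^*(\sigma)\in[-\infty,\infty)
$$
is upper semicontinuous, and concave in $\sigma$. We have $\Pi(x)=\sup_\sigma\Xi(x,\sigma)$. Also, $\sigma\in M$ if and only if $\Xi(\bar x,\sigma)=c$ and $\nabla_xL(\bar x,\sigma)=0$.

Assume (H1) and (H2). By the implicit function theorem and the compactness of $M$, for $\sigma$ near $M$ the equation $\nabla_xL(x,\sigma)=0$ has a unique solution $x(\sigma)$ near $\bar x$. This solution is $C^1$ and equals $\bar x$ on $M$. The canonical dual function is
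$$
\Pi^d(\sigma)=\ell(\sigma)-V^*(\sigma),\qquad \ell(\sigma)=L(x(\sigma),\sigma).
$$
It equals $c$ on $M$. Since $\nabla\ell(\sigma)=\Lambda(x(\sigma))$, the function $\ell$ is $C^2$. If $L=\frac12\langle x,G(\sigma)x\rangle-\langle x,F(\sigma)\rangle$, we recover the dual of [6]:
$$
\Pi^d(\sigma)=-\tfrac12\langle G(\sigma)^{-1}F(\sigma),F(\sigma)\rangle-V^*(\sigma).\tag{1}
$$

We write $K_r$ for the open $r$-neighborhood of a set $K$. Cohomology is singular, with integer coefficients. The following is a version of the usual critical groups [3, 11] which does not require the critical set to be isolated.

**Definition 1 (Critical Groups).** Let $\phi$ be an extended-real function defined near a nonempty compact convex set $K$ and equal to a real constant $c$ on $K$. Its *lower* and *upper critical groups* are
$$
C^k_-(\phi,K)=\varinjlim_O H^k(O,O\cap\{\phi<c\}),\qquad C^k_+(\phi,K)=C^k_-(-\phi,K),
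$$
where $O$ runs over the open neighborhoods of $K$. They are zero for $k<0$.

We call $K$ a *local minimizer* (*maximizer*) if $\phi\ge c$ ($\phi\le c$) on a neighborhood of $K$, infinite values included. We call $K$ a *mountain pass* (compare [9]) if, for some $r>0$, every neighborhood of $K$ meets at least two path components of $K_r\cap\{\phi<c\}$.

Since $K_r$ is convex,
$$
C^k_-(\phi,K)=\varinjlim_{r\to0}\tilde H^{k-1}(K_r\cap\{\phi<c\}),\tag{2}
$$
with the convention $\tilde H^{-1}(\emptyset)=\mathbb Z$.

Given sets $A,A'$ and closed sets $K,K'$, a *local map* $(A,K)\to(A',K')$ is a continuous map $A\cap K_{r_0}\to A'$ such that, for every $\rho>0$, some $A\cap K_r$ is sent into $K'_\rho$. A *local homotopy* has this property uniformly in its parameter. Local maps induce homomorphisms between the groups $\varinjlim_r\tilde H^*(A\cap K_r)$, and locally homotopic maps induce the same homomorphism.

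**Lemma 1.** *$K$ is a local minimizer if and only if $C^0_-(\phi,K)\ne0$, a local maximizer if and only if $C^0_+(\phi,K)\neq0$, and a mountain pass if and only if $C^1_-(\phi,K)\ne0$.*

**Proof.** Put $A_r=K_r\cap\{\phi<c\}$. By (2), $C^0_-\neq0$ exactly when some $A_r$ is empty. The same applies to $-\phi$.

Next, $C^1_-\ne0$ exactly when some integer-valued function on the path components of some $A_r$ is nonconstant on every $A_\rho$, $\rho\le r$. Such a function shows that $K$ is a mountain pass. Conversely, at a mountain pass choose, for each $i\in\mathbb N$, two path components of $A_r$ meeting $K_{1/i}$. Any integer-valued function which is injective on this countable family of components has the required property. $\square$

The next lemma is Browder's selection argument [2].

**Lemma 2.** *Let $X$ be a subset of a Euclidean space, and let $S(x)\subset\mathbb R^j$ be nonempty and convex for $x\in X$. If $\{x\mid s\in S(x)\}$ is open in $X$ for every $s$, then $S$ has a continuous selection.*

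**Proof.** These open sets cover $X$. Take a locally finite partition of unity $(\chi_i)$ subordinate to the cover, with corresponding points $s_i$. Then $\sum_i\chi_i(x)s_i\in S(x)$. $\square$

**Lemma 3.** *Let $K$ and $K'\subset\mathbb R^j$ be nonempty, compact and convex, and let $O$ be an open neighborhood of $K$. Let $\Phi:O\times\mathbb R^j\to[-\infty,\infty)$ be upper semicontinuous, concave in its second variable, and zero on $K\times K'$. Suppose that $\phi(z)=\max_s\Phi(z,s)$ is attained for all $z\in O$ and vanishes on $K$. Suppose also that for every $\rho>0$ there is $r>0$ with*
$$
\Phi<0\quad\text{on }K_r\times(\mathbb R^j\setminus K'_\rho).\tag{3}
$$
*Then $C_-^{k+j}(\Phi,K\times K')\cong C^k_-(\phi,K)$ for all $k$.*

**Proof.** We may assume $j\ge1$. The set $Z=\{\Phi\ge0\}$ is closed in $O\times\mathbb R^j$ and has convex fibers $Z_z$. Shrinking $O$, we may assume by (3) that all fibers lie in the interior of a ball $B=\{|s|\le R\}$. The projection $Y=\{\phi\ge0\}$ of $Z$ is then closed in $O$.

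For $(z,s)\notin Z$, consider the vectors $v\in\mathbb R^j$ such that
$$
\langle v,s-s'\rangle>4R^2\ \text{ for all }s'\in Z_z,\qquad\text{and}\qquad\langle v,s\rangle>0\ \text{ if }|s|\ge R.
$$
They form a convex set. It is nonempty: use separation if $|s|<R$, and a large multiple of $s$ otherwise. Each such $v$ also works at nearby points, because $Z$ is closed and its fibers are uniformly bounded. Lemma 2 gives a continuous choice $v(z,s)$.

Put $h_t(z,s)=(z,s+tv(z,s))$ for $0\le t\le1$. By the first inequality, $h_t$ preserves the complement of $Z$. By the second, it preserves the complement of $Y\times B$. If $(z,s)\in(Y\times B)\setminus Z$, the first inequality forces $|v|>2R$, so $h_1(z,s)\notin Y\times B$. Hence, over each $K_r\subset O$, the inclusion of the complement of $Y\times B$ into the complement of $Z$ is a homotopy equivalence. The Künneth formula now gives
$$
\begin{aligned}
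H^{k+j}\big(K_r\times\mathbb R^j,(K_r\times\mathbb R^j)\setminus Z\big)
&\cong H^{k+j}\big((K_r,K_r\setminus Y)\times(\mathbb R^j,\mathbb R^j\setminus B)\big)\\
&\cong H^k(K_r,K_r\setminus Y),
\end{aligned}
$$
compatibly with restriction in $r$. For fixed $\rho$ and small $r$, (3) and excision allow us to replace $\mathbb R^j$ by $K'_\rho$ on the left. Let $r\to0$ and then $\rho\to0$. $\square$

In particular, if $\phi<+\infty$ is upper semicontinuous and vanishes on $K$, then for $a>0$ and $s\in\mathbb R^j$,
$$
C_-^{k+j}(\phi-a|s|^2,K\times\{0\})\cong C_-^k(\phi,K).\tag{4}
$$
For lower semicontinuous functions we first pass to a Moreau envelope.

**Lemma 4.** *Let $N$ be a compact neighborhood of $K$, and let $f:N\to(-\infty,\infty]$ be lower semicontinuous and zero on $K$. Suppose that, for all $z$ in a fixed neighborhood of $K$ and all $t\in(0,\varepsilon]$, the minimum*
$$
f_t(z)=\min_{x\in N}\Big\{f(x)+\frac{|x-z|^2}{2t}\Big\}
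$$
*is attained at a unique point $P_t(z)$. Suppose also that $P_\varepsilon(z)=z$ on $K$. Then $f_\varepsilon$ is continuous, vanishes on $K$, and $C^k_-(f_\varepsilon,K)\cong C^k_-(f,K)$.*

**Proof.** As $N$ is compact, $f_t(z)$ is continuous in $(t,z)$ for $t>0$. By lower semicontinuity, a limit of minimizers is a minimizer. Uniqueness therefore makes $P_t(z)$ continuous as well. Adding the minimality inequalities for $t$ and $\varepsilon$ gives
$$
|P_t(z)-z|\le|P_\varepsilon(z)-z|,
$$
and the right side tends to zero as $z\to K$.

Put $A=\{f<0\}$ and $A'=\{f_\varepsilon<0\}$. Then $A\subset A'$, and $P_\varepsilon$ is a local map $(A',K)\to(A,K)$. If $z\in A'$ and $z'$ lies on the segment $[z,P_\varepsilon(z)]$, then
$$
f_\varepsilon(z')\le f(P_\varepsilon(z))+\frac{|P_\varepsilon(z)-z'|^2}{2\varepsilon}\le f_\varepsilon(z)<0.
$$
So $P_\varepsilon$ is locally homotopic to the identity in $A'$.

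If $z\in A$, then $f(P_t(z))\le f(z)<0$ and $|P_t(z)-z|^2\le-2t\min_Nf$. With $P_0(z)=z$, the maps $P_t$ thus form a local homotopy from the identity to $P_\varepsilon$ in $A$. The result follows from (2). $\square$

## 3 Topological Triality Theory

Throughout this section (H1) and (H2) hold. Choose $\bar\sigma\in M$, and replace $q$ by $q+\langle\bar\sigma,\Lambda\rangle-c$ and $V$ by $V-\langle\bar\sigma,\cdot\rangle$. This only translates $\sigma$ and subtracts $c$ from $\Pi$, $\Xi$ and $\Pi^d$. After also translating $x$, we may assume in the proofs that
$$
\bar x=0,\qquad c=0,\qquad0\in M.
$$
Choose $\kappa\ge1$ with $\|\nabla^2_{xx}L(x,\sigma)\|\le\kappa(1+|\sigma|)$ for $|x|\le1$ and all $\sigma$. Then
$$
\Xi(0,\sigma)\le0\ \text{ for all }\sigma,\qquad\Xi(x,0)\ge-\tfrac\kappa2|x|^2\ \text{ for }|x|\le1.\tag{5}
$$

The first lemma is a multiplier estimate of the kind used for primal-lower-nice functions [13].

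**Lemma 5.** *There are $\beta\ge1$ and $\delta>0$, with $\kappa\delta^2\le1$, such that $|x|\le\delta$ and $\Xi(x,\sigma)\ge-1$ imply*
$$
1+|\sigma|\le\beta\,(1+|\nabla_xL(x,\sigma)|).
$$

**Proof.** Put $\gamma(x,\sigma)=|\nabla_xL(x,\sigma)|-\Xi(x,\sigma)$. The function $\gamma(0,\cdot)$ is convex, lower semicontinuous and nonnegative, and its zero set is $M$. Take $R$ with $M\subset\{|\sigma|<R\}$. On the sphere $|\sigma|=R$ we have $\gamma(0,\sigma)\ge aR$ for some $a>0$. Since $\gamma(0,0)=0$, convexity gives $\gamma(0,\sigma)\ge a(|\sigma|-R)$ for all $\sigma$.

The functions $q,\Lambda$ and their derivatives are Lipschitz on the unit ball. Hence $\gamma(x,\sigma)\ge\gamma(0,\sigma)-b|x|(1+|\sigma|)$ there, for some $b$. Choose $\delta$ with $\kappa\delta^2\le1$ and $b\delta\le a/2$. Under the hypotheses of the lemma,
$$
1+|\nabla_xL(x,\sigma)|\ge\gamma(x,\sigma)\ge\tfrac a2|\sigma|-aR-\tfrac a2,
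$$
which gives the estimate. $\square$

**Lemma 6.** *Let $S(x,\sigma)$ be continuous near $\{0\}\times M$, with $\nabla_xS$ of class $C^1$. Suppose that $\nabla_xS(x(\sigma),\sigma)=0$ and $S(x(\sigma),\sigma)=\ell(\sigma)$ near $M$. Suppose also that $\nabla_{xx}^2S(0,\sigma)$ is invertible with $\nu$ negative eigenvalues for $\sigma\in M$. Then*
$$
C_-^k(S-V^*,\{0\}\times M)\cong C_-^{k-\nu}(\Pi^d,M),\qquad
C_+^k(S-V^*,\{0\}\times M)\cong C_+^{k-n+\nu}(\Pi^d,M).
$$

**Proof.** We begin with the usual deformation proof of the Morse lemma [11], keeping $\sigma$ as a parameter. The positive and negative spectral subspaces of $H(\sigma)=\nabla^2_{xx}S(x(\sigma),\sigma)$ form vector bundles over a convex neighborhood of $M$, so these bundles are trivial. The Gram–Schmidt process gives continuous invertible matrices $T(\sigma)$ with
$$
T^{\mathsf T}HT=J:=\operatorname{Diag}(I_{n-\nu},-I_\nu).
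$$
Put
$$
w(y,\sigma)=S(x(\sigma)+T(\sigma)y,\sigma)-\ell(\sigma),\qquad Q(y)=\tfrac12\langle y,Jy\rangle,\qquad w_t=Q+t(w-Q).
$$
Near $\{0\}\times M$ we have $\|\nabla^2_{yy}w-J\|\le\frac12$. Hence $|w-Q|\le|y|^2/4$ and $|\nabla_yw_t|\ge|y|/2$ for $0\le t\le1$. Define
$$
X_t=(Q-w)\frac{\nabla_yw_t}{|\nabla_yw_t|^2}\quad(y\ne0),\qquad X_t=0\quad(y=0).
$$
This field is continuous, is locally Lipschitz in $y$ away from $y=0$, and satisfies $|X_t|\le|y|/2$. Its trajectories cannot reach or leave $y=0$. They are therefore unique, and they depend continuously on the initial point and on $\sigma$. The function $w_t$ is constant along them.

Composing the time-one map with $y\mapsto x(\sigma)+T(\sigma)y$ gives a homeomorphism between neighborhoods of $\{0\}\times M$. It fixes this set and transforms $S-V^*$ into
$$
\Pi^d(\sigma)+\tfrac12|y_+|^2-\tfrac12|y_-|^2,\qquad y_+\in\mathbb R^{n-\nu},\ y_-\in\mathbb R^\nu.\tag{6}
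$$

On the set where (6) is negative, shrinking $y_+$ to zero is a local deformation retraction. Since $\Pi^d$ is upper semicontinuous, (4) gives the first isomorphism.

On the set where (6) is positive, we shrink $y_-$ instead. It remains to compare the lower groups of $f=-\Pi^d=V^*-\ell$ with those of $\tilde f=f-\frac12|y_+|^2$. Let $N$ be a small compact convex neighborhood of $M$. Since $\ell$ is $C^2$, there is $\eta\in(0,1)$ such that $f+|\cdot-z|^2/(2t)$ is strictly convex on $N$ for all $t\le\eta$. If $z\in M$, its minimizer is $z$, because $\nabla\ell(z)=\Lambda(0)\in\partial V^*(z)$. So Lemma 4 applies to $f$.

For the same reasons it applies to $\tilde f$ on $N\times\{|y_+|\le1\}$. Near $M\times\{0\}$ we have $\tilde f_\eta=f_\eta-|y_+|^2/(2(1-\eta))$. Applying (4) to the continuous function $f_\eta$, we obtain
$$
C_-^k(\tilde f)\cong C_-^k(\tilde f_\eta)\cong C_-^{k-n+\nu}(f_\eta)\cong C_-^{k-n+\nu}(f),
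$$
where the groups are taken at $M\times\{0\}$ or at $M$. This is the second isomorphism. $\square$

**Theorem 1 (Topological Triality Theorem).** *Under (H1) and (H2), for every integer $k$,*
$$
C_+^k(\Pi,\bar x)\cong C_+^{k-n+\nu}(\Pi^d,M),\tag{7}
$$
$$
C_-^k(\Pi,\bar x)\cong C_-^{k+m-\nu}(\Pi^d,M).\tag{8}
$$

**Proof.**

- *Proof of the upper duality (7).*

Let $\Omega=\{\Xi>0\}$. Its projection to the $x$-space has image $\{\Pi>0\}$ and convex fibers. (The same device is used for quadratic inequalities in [1].) Lemma 2 gives a continuous section, and $\Omega$ retracts onto this section along the fibers. By (2),
$$
C^k_+(\Pi,0)\cong\varinjlim_{r\to0}\tilde H^{k-1}(\Omega\cap\{|x|<r\}).\tag{9}
$$
Here $\sigma$ is unrestricted, so we must deform $\Omega$ to bring $\sigma$ close to $M$.

Let $(x,\sigma)\in\Omega$ with $|x|\le\delta/2$, $\kappa\beta|x|\le1$ and $8\kappa|x|^{1/3}<1$. By (5), $x\ne0$. Put
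$$
g=\nabla_xL(x,\sigma),\qquad u=\frac g{1+|g|},\qquad x_t=x+t|x|u,\qquad\theta_0=\frac{|x|^{1/3}}{\max\{|g|,|x|^{1/3}\}}.
$$
These depend continuously on $(x,\sigma)$, and $|x_t|\le2|x|$ for $0\le t\le1$.

First move $x$ to $x_1$, keeping $\sigma$ fixed. By Lemma 5, the Hessian of $L(\cdot,\sigma)$ has norm at most $\kappa\beta(1+|g|)$ on the unit ball. Since $(1+|g|)|u|^2=|g||u|$, Taylor's formula gives
$$
\Xi(x_t,\sigma)\ge\Xi(x,\sigma)+t|x||g||u|-\tfrac12\kappa\beta t^2|x|^2|g||u|>\tfrac12t|x||g||u|.\tag{10}
$$
So this path stays in $\Omega$.

Next move along $(x_1,\theta\sigma)$, with $\theta$ decreasing from $1$ to $\theta_0$. This path is constant unless $|g|>|x|^{1/3}$. In that case $|u|\ge\frac12|x|^{1/3}$ and $\theta|g|\ge|x|^{1/3}$. Concavity, (5) and (10) then give
$$
\Xi(x_1,\theta\sigma)\ge\theta\,\Xi(x_1,\sigma)+(1-\theta)\,\Xi(x_1,0)\ge\tfrac14|x|^{5/3}-2\kappa|x|^2>0.
$$
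So the second path also stays in $\Omega$.

We claim that $\operatorname{dist}(\theta_0\sigma,M)\to0$ as $x\to0$, uniformly over $(x,\sigma)\in\Omega$. Since $\theta_0|g|\le|x|^{1/3}$, Lemma 5 gives $|\theta_0\sigma|\le2\beta$. Moreover,
$$
\nabla_xL(x,\theta_0\sigma)=\theta_0g+(1-\theta_0)\nabla_xL(x,0)\to0.
$$
Every cluster point $\sigma_*$ of $\theta_0\sigma$ thus satisfies $\nabla_xL(0,\sigma_*)=0$. By upper semicontinuity it also satisfies $\Xi(0,\sigma_*)\ge0$. Hence $\sigma_*\in M$, which proves the claim.

Consequently, $(x,\sigma)\mapsto(x_1,\theta_0\sigma)$ is a local map
$$
(\Omega,\{0\}\times\mathbb R^m)\to(\Omega,\{0\}\times M).
$$
The identity is a local map in the opposite direction. The homotopy just constructed is local for both pairs: $|x_t|\le2|x|$, and $\operatorname{dist}(\theta\sigma,M)\le\operatorname{dist}(\sigma,M)$ because $M$ is convex and contains $0$. So the two maps induce inverse isomorphisms, and (9) becomes
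$$
C^k_+(\Pi,0)\cong C^k_+(\Xi,\{0\}\times M).
$$
Lemma 6 with $S=L$ proves (7).

- *Proof of the lower duality (8).*

Let $N=\{|x|\le\delta\}$ and $\varepsilon=1/(8\kappa\beta)$. Fix $0<t\le\varepsilon$ and $|z|<\min\{\delta/4,\,1/(20\kappa\beta)\}$, and put
$$
\Psi(x,\sigma)=\Xi(x,\sigma)+\frac{|x-z|^2}{2t},\qquad D_t=\Big\{\sigma\ \Big|\ 1+|\sigma|\le\frac1{2\kappa t}\Big\}.
$$
By Lemma 5, $M$ lies in the interior of $D_t$.

On $N\times(D_t\cap\operatorname{dom}V^*)$, the function $\Psi$ is continuous and strictly convex in $x$, and upper semicontinuous and concave in $\sigma$. As $N$ is compact, Sion's theorem [15] gives $\min_x\sup_\sigma\Psi=\sup_\sigma\min_x\Psi$. The last supremum is attained, since $\min_x\Psi$ is upper semicontinuous on the compact set $D_t$. Hence $\Psi$ has a saddle point $(x^*,\sigma^*)$ on $N\times D_t$.

From $\Psi(x^*,0)\le\Psi(0,\sigma^*)$, (5) and $\kappa\le1/(2t)$, we get
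$$
|x^*-z|^2-\tfrac12|x^*|^2\le|z|^2.
$$
Thus $|x^*|\le4|z|<\delta$. So $x^*$ is interior to $N$, and $\nabla_xL(x^*,\sigma^*)=(z-x^*)/t$. Also $\Xi(x^*,\sigma^*)\ge\Xi(x^*,0)\ge-1$. Lemma 5 yields
$$
1+|\sigma^*|\le\beta\Big(1+\frac{5|z|}t\Big)\le\frac1{8\kappa t}+\frac1{4\kappa t}<\frac1{2\kappa t}.
$$
Hence $\sigma^*$ is interior to $D_t$. By concavity, $(x^*,\sigma^*)$ is a saddle point on all of $N\times\mathbb R^m$.

The function $\Pi+|\cdot-z|^2/(2t)$ dominates the strictly convex function $\Psi(\cdot,\sigma^*)$ and agrees with it at $x^*$. So $x^*$ is its unique minimizer on $N$, and $x^*=0$ when $z=0$. Lemma 4 gives
$$
C_-^k(\Pi,0)\cong C_-^k(\Pi_\varepsilon,0).\tag{11}
$$
The saddle point property also gives $\Pi_\varepsilon(z)=\max_\sigma\Phi(z,\sigma)$, where
$$
\Phi=S-V^*,\qquad S(z,\sigma)=\min_{x\in N}\Big\{L(x,\sigma)+\frac{|x-z|^2}{2\varepsilon}\Big\}.
$$
The function $S$ is continuous, and concave in $\sigma$.

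We check the remaining hypotheses of Lemma 3. We have $\Phi(0,\sigma)\le\Xi(0,\sigma)\le0$. If $\Phi(0,\sigma)=0$, then $\Xi(0,\sigma)=0$ and the minimum defining $S(0,\sigma)$ is attained at $x=0$, so $\sigma\in M$. Conversely, $\Phi(0,\sigma)=0$ for $\sigma\in M$, since that minimization problem is convex for $\sigma\in D_\varepsilon$.

Given $\rho>0$, there is therefore $a>0$ with $\Phi(0,\cdot)\le-2a$ on the compact set $\partial M_\rho$. For small $z$, continuity of $S$ gives $\Phi(z,\cdot)\le-a$ on $\partial M_\rho$ and $\Phi(z,0)\ge-a$. Concavity along rays from $0$ then gives $\Phi(z,\cdot)\le-a$ outside $M_\rho$. This proves (3), and Lemma 3 yields
$$
C_-^k(\Pi_\varepsilon,0)\cong C_-^{k+m}(S-V^*,\{0\}\times M).\tag{12}
$$

Finally we check the hypotheses of Lemma 6. For $(z,\sigma)$ near $\{0\}\times M$, the minimizer $P(z,\sigma)$ defining $S$ is unique and interior to $N$. It is characterized by
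$$
P+\varepsilon\nabla_xL(P,\sigma)=z.
$$
Since $\|\varepsilon\nabla_{xx}^2L\|\le\frac12$ there, $P$ is $C^1$, and so is $\nabla_zS=(z-P)/\varepsilon$. At $z=x(\sigma)$ we have $P=z$, hence $\nabla_zS=0$ and $S=\ell(\sigma)$. For $\sigma\in M$,
$$
\nabla_{zz}^2S(0,\sigma)=G(\sigma)(I+\varepsilon G(\sigma))^{-1},
$$
which has the same inertia as $G(\sigma)$. Lemma 6, together with (11) and (12), proves (8). $\square$

## 4 Triality Theory for Local Extrema

**Theorem 2 (Triality Theorem).** *Assume (H1) and (H2).*

1. *(Min-max duality.) If $\nu=0$, then $\bar x$ is a local minimizer of $\Pi$ and $M$ is a local maximizer of $\Pi^d$.*
2. *(Double-max duality.) $\bar x$ is a local maximizer of $\Pi$ if and only if $\nu=n$ and $M$ is a local maximizer of $\Pi^d$.*
3. *(Double-min duality.) If $\nu=m$, then $\bar x$ is a local minimizer of $\Pi$ if and only if $M$ is a local minimizer of $\Pi^d$. If $\nu>m$, then $\bar x$ is not a local minimizer. If $\nu<m$, then $M$ is not a local minimizer.*
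4. *(Mountain pass duality.) If $\nu=m-1$, then $\bar x$ is a local minimizer if and only if $M$ is a mountain pass of $\Pi^d$. If $\nu=m+1$, then $M$ is a local minimizer if and only if $\bar x$ is a mountain pass of $\Pi$.*
5. *For every $\nu$,*
$$
\begin{aligned}
\bar x\text{ is a local minimizer of }\Pi&\iff C_-^{m-\nu}(\Pi^d,M)\ne0,\\
M\text{ is a local minimizer of }\Pi^d&\iff C_-^{\nu-m}(\Pi,\bar x)\ne0.
\end{aligned}
$$

**Proof.** Statement 1 is classical. For $\sigma$ near $M$, the function $L(\cdot,\sigma)$ is convex on a fixed ball about $\bar x$. For $x$ in that ball and $\bar\sigma\in M$,
$$
\Pi^d(\sigma)\le\Xi(\bar x,\sigma)\le c\le\Xi(x,\bar\sigma)\le\Pi(x).
$$

For statement 2, take $k=0$ in (7), use Lemma 1, and recall that groups of negative degree vanish. Statement 5 follows from Lemma 1 and (8) with $k=0$ and $k=\nu-m$. Statements 3 and 4 follow from statement 5 and Lemma 1. $\square$

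**Remark 1.** Consider the setting of [6], with $\nabla^2V\succ0$ as in the proofs there. Then $M=\{\bar\sigma\}$. The Hessians of $\Pi$ and $\Pi^d$ are the two Schur complements of $\nabla^2\Xi$, so they are invertible together. At a nondegenerate critical point, $C_-^k$ is nonzero exactly when $k$ is the Morse index. Hence (8) reduces to
$$
\operatorname{ind}\nabla^2\Pi^d(\bar\sigma)=\operatorname{ind}\nabla^2\Pi(\bar x)+m-\nu,
$$
in agreement with [8]. The case $\nu=n$ contains Lemmas 1 and 2 of [6], and with them the weak double-min and saddle dualities of that paper. The global statement for quadratic data and $G\succeq0$ is already known for all closed convex $V$ [18, Proposition 2].

**Remark 2.** Counting infinite values changes nothing for primal minimizers or dual maximizers, but it matters for the other two kinds of extrema. Example 7 of [18] has $q=x-x^2/2$ and $\Lambda=(x^2-1)/2$, with $V$ the indicator of $(-\infty,0]$. The point $\bar x=1$ maximizes $\Pi$ relative to its domain, whereas $\bar\sigma=0$ is a local minimizer of $\Pi^d$ relative to its domain. In the sense of Definition 1, neither point is an extremum. All critical groups vanish on both sides, in agreement with Theorem 1.

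Assumption (H2) can be dispensed with by enlarging the dual space. For $E\in\mathbb R^{j\times n}$, write $\Pi=\hat V\circ\hat\Lambda+\hat q$, where
$$
\hat q(x)=q(x)-\tfrac12|Ex|^2,\qquad\hat\Lambda(x)=(\Lambda(x),Ex),\qquad\hat V(\xi,\zeta)=V(\xi)+\tfrac12|\zeta|^2.
$$
This is the familiar device of adding and subtracting a convex quadratic, and it leaves $\Pi$ unchanged. Let $\hat\Pi^d(\sigma,\tau)$ be the dual function of this representation.

**Theorem 3 (Singular Triality Theorem).** *Assume only (H1). There is a matrix $E$ such that $G(\sigma)-E^{\mathsf T}E$ is invertible on $M$. For any such $E$, Theorems 1 and 2 hold with $\Pi^d$, $M$, $m$, $\nu$ replaced by $\hat\Pi^d$, $M\times\{E\bar x\}$, $m+j$ and the number of negative eigenvalues of $G-E^{\mathsf T}E$.*

*If $M=\{\bar\sigma\}$, one may take $j=\dim\ker G(\bar\sigma)$, in such a way that the shifts in (7) and (8) remain $\nu-n$ and $m-\nu$. Here $\nu$ counts the negative eigenvalues of $G(\bar\sigma)$.*

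**Proof.** The new Lagrangian is $L(x,\sigma)-\frac12|Ex|^2+\langle\tau,Ex\rangle$. Its multiplier set at $\bar x$ is $M\times\{E\bar x\}$, and its Hessian in $x$ is $G(\sigma)-E^{\mathsf T}E$. Since $M$ is compact, this Hessian is negative definite on $M$ when $E$ is a large multiple of the identity. Whenever it is invertible on $M$, the new representation satisfies (H1) and (H2).

If $M=\{\bar\sigma\}$, let the rows of $E$ be an orthonormal basis of $\ker G(\bar\sigma)$. The new Hessian is then invertible with $\nu+j$ negative eigenvalues. The shift in (8) is $(m+j)-(\nu+j)=m-\nu$. The shift in (7) is minus the number of positive eigenvalues, which the modification does not change. In the notation of the statement, this shift is $\nu-n$ with $n$ read as $\operatorname{rank}G(\bar\sigma)=n-j$. Explicitly,
$$
C_-^k(\Pi,\bar x)\cong C_-^{k+m-\nu}\big(\hat\Pi^d,(\bar\sigma,E\bar x)\big),\qquad
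C_+^k(\Pi,\bar x)\cong C_+^{k+\nu-\operatorname{rank}G(\bar\sigma)}\big(\hat\Pi^d,(\bar\sigma,E\bar x)\big).
$$
These two formulas are the precise meaning of the last assertion. $\square$

## 5 Applications

**Example 1 (A degenerate smooth problem).** Let $n=2$, $m=1$ and
$$
q=-\tfrac12|x|^2,\qquad\Lambda=x_1+x_1x_2,\qquad V(\xi)=\sqrt{1+\xi^2}-1.
$$
At $\bar x=0$ we have $M=\{0\}$ and $G(0)=-I$. Every assumption of [6] holds except nondegeneracy. By (1),
$$
\Pi^d(\sigma)=\frac{\sigma^2}{2(1-\sigma^2)}-1+\sqrt{1-\sigma^2}=\tfrac38\sigma^4+O(\sigma^6),
$$
so $0$ is a strict local minimizer of $\Pi^d$.

On the other hand, $\nabla^2\Pi(0)=\operatorname{Diag}(0,-1)$ and $\Pi(x_1,0)=-\frac18x_1^4+O(x_1^6)$. Thus $\Pi$ has a strict local maximum at $0$ along *every* line. The weak double-min duality on affine subspaces is therefore false without nondegeneracy. Theorem 2 gives the statement that survives: since $\nu=m+1$, the origin is a mountain pass of $\Pi$.

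**Example 2 (An indefinite problem without strict complementarity).** For $a\in\mathbb R$, consider minimizing $x_1x_2$ subject to
$$
\tfrac a2x_2^2-x_1\le0,\qquad\tfrac a2x_1^2-x_2\le0.
$$
At $\bar x=0$ we have $M=\{0\}$ and $\nu=1=m-1$. For every $a$, the second-order necessary condition holds and the sufficient one fails. Near $0$,
$$
\Pi^d(\sigma)=\frac{a(\sigma_1^3+\sigma_2^3)-2\sigma_1\sigma_2}{2(1-a^2\sigma_1\sigma_2)}\quad\text{if }\sigma\ge0,\qquad\Pi^d(\sigma)=-\infty\quad\text{otherwise}.
$$
If $a\ge0$, then $\Pi^d\ge0$ on the boundary of the quadrant. It is negative outside the quadrant and on the diagonal near $0$, so $0$ is a mountain pass. If $a<0$, then $\Pi^d$ is negative on a whole punctured disc, which is connected. By Theorem 2, $\bar x$ is a local minimizer exactly when $a\ge0$.

**Example 3 (Trust-region problems with a convex part).** Song, Xia and Liu [16, Section 4] study
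$$
\min\big\{\tfrac12\langle u,Hu\rangle+\langle b,u\rangle+f_0(y)\ \big|\ |u|^2+f_1(y)\le0\big\},
$$
where $f_0,f_1$ are convex and $C^2$. Take $\Lambda=\frac12(|u|^2+f_1(y))$, and let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $H$. Under their Assumption 2, they show that every local nonglobal minimizer is a KKT point $(\bar u,\bar y)$ with
$$
\bar u\ne0,\qquad\max\{0,-\lambda_2\}<\bar\sigma<-\lambda_1,\qquad\nabla^2f_0(\bar y)+\tfrac{\bar\sigma}2\nabla^2f_1(\bar y)\succ0.
$$
Let $(u(\sigma),y(\sigma))$ be the nearby stationary point of the Lagrangian, and put $\chi(\sigma)=|u(\sigma)|^2+f_1(y(\sigma))$. Their Theorems 5 and 6 show that $\chi'(\bar\sigma)\ge0$ is necessary for such a point to be a local minimizer, and that $\chi'(\bar\sigma)>0$ is sufficient.

At these points $M=\{\bar\sigma\}$, $\nu=m=1$ and $(\Pi^d)'=\chi/2$. Theorem 2 closes the gap between the two conditions: $(\bar u,\bar y)$ is a local minimizer if and only if
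$$
\int_{\bar\sigma}^\sigma\chi(s)\,ds\ge0\quad\text{for all }\sigma\text{ near }\bar\sigma.
$$

## 6 The Role of the Assumptions

### 6.1 Bounded multipliers

Let $n=m=1$, $q=-x^2/2$ and $\Lambda\equiv0$, and let $V$ be the indicator of $\{0\}$. At $\bar x=0$ we have $M=\mathbb R$ and $\nu=m$. Every multiplier minimizes $\Pi^d\equiv0$, but $\bar x$ is a strict maximizer of $\Pi$. So the double-min duality fails without the boundedness in (H1).

### 6.2 The whole multiplier set

Let $q=-x^2/2$, $\Lambda(x)=(x,x)$ and $V(\xi)=|\xi_1|+|\xi_2|$. The origin is a local minimizer of $\Pi$, and $\nu=1=m-1$. The dual function equals $\frac12(\sigma_1+\sigma_2)^2$ on the square $[-1,1]^2$ and $-\infty$ outside it.

The set $M$ is the diagonal $\sigma_1+\sigma_2=0$ of the square. Each of its relative interior points is a local minimizer of $\Pi^d$. However, $M$ as a whole is a mountain pass, with one component of the lower set at each end. Thus $M$ cannot be replaced by an arbitrary single multiplier in Theorem 1.

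### 6.3 Additional dual variables

Let $q=-x_1^2/2$, $\Lambda=x_1x_2$ and $V=\xi^2/2$, so that $\Pi=\frac12x_1^2(x_2^2-1)$. Every point $(0,a)$ is critical, with $M=\{0\}$ and the same singular matrix $G(0)$. Formula (1), read with a generalized inverse, gives the same dual function $-\sigma^2/2$ for all of them. Yet $(0,a)$ is a local maximizer if $|a|<1$, a local minimizer if $|a|>1$, and neither if $|a|=1$.

Without (H2), therefore, no criterion in terms of $\Pi^d$, $M$ and $G$ alone is possible. Theorem 3 with $E=(0,1)$ gives
$$
\hat\Pi^d(\sigma,\tau)=\frac{\sigma^2}2\Big(\frac{\tau^2}{1-\sigma^2}-1\Big),
$$
whose behavior at $(0,a)$ distinguishes the three cases.

## 7 Concluding Remarks

The local triality statements are low-degree cases of the isomorphisms (7) and (8). These hold without smoothness or strict convexity of $V$, for nonquadratic operators, and at degenerate and nonisolated critical points. The condition $n=m$ for the strong double-min duality in [6] is the negative definite case of the condition $\nu=m$.

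The results are local. They do not compare the values of different local extrema, and for large $m$ they give no efficient way to compute the dual critical groups. The proofs use finite-dimensional compactness, so an extension to the variational problems of [5] would need further assumptions.
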